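\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\ks}{k^\star}
\DeclareMathOperator{\Var}{Var}

\title[Consistency of the Graph-based Number of Clusters]{An Elementary Proof of Selection Consistency for the Graph-based Estimator of the Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bai and Chu estimate the number of clusters by maximizing a standardized count of within-cluster edges in a similarity graph, and show that the estimator is consistent under a separation condition. We give a short, self-contained proof of their theorem. The limit of the edge counts follows from a counting argument and the bounded differences inequality, with no local limit theory for spanning trees. A centering argument shows that the graph enters the null variance, to first order, through a factor common to all candidates. One analysis-of-variance identity then compares every candidate with the true clustering. The separation condition turns out to be needed only for candidates with too few clusters.
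\end{abstract}
\maketitle

\section{Introduction}

Most clustering algorithms take the number of clusters $k$ as an input, so a rule is needed for choosing it. Bai and Chu \cite{BC} build a $\K$-minimum spanning tree ($\K$-MST) or a $\K$-nearest neighbor graph ($\K$-NN) on the data. They select the $k$ whose within-cluster edge count is most extreme relative to its permutation distribution. Their main result \cite[Theorem 3.6]{BC} is that this rule finds the true number $\ks$ with probability tending to one.

Edge counts have a long history in hypothesis testing, including tests based on spanning trees \cite{FR}, nearest neighbors \cite{Sch}, and weighted counts \cite{CCS}. Henze and Penrose \cite{HP} found the limit of the two-sample count for the MST, using the local limit theory of \cite{AS}. Arias-Castro and Pelletier \cite{AP} extended their argument to graphs with bounded degrees, nearly constant out-degree, and few edges much longer than $n^{-1/d}$. For the MST, they refer to \cite{HP} for these properties. More recent limit theorems cover stabilizing graphs \cite{Bha}, and degree-normalized counts on graphs that change little when a point is resampled \cite{DGS,HS}.

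\subsection{The existing proof}

As laid out in the main text of \cite{BC}, the proof has three parts. First, the exact null variances and covariances of the edge counts are computed and passed to the limit, which requires convergence of the empirical variance of the degrees. Second, the arguments of \cite{HP,Sch} are extended to give the limit of the edge counts. Third, a candidate clustering is turned into the true one by splitting and then merging clusters, with one lemma for each operation. We know of no other proof.

\subsection{Our Contribution}

We replace each part by a simpler argument.
\begin{enumerate}
\item We center the statistic so that its kernel has zero row sums. The variance of the degrees then drops out, and its limit is never needed.
\item We direct each tree toward a root, so that all other vertices have out-degree exactly $\K$. Bounded degrees and the scarcity of long edges both follow from the fact that $\K$ forests cannot cover a clique on more than $2\K$ vertices. We need no estimate at the scale $n^{-1/d}$ and no stability of the trees under resampling.
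\item We identify the limit as a between-cluster sum of squares. Splitting and merging give way to a single identity.
\end{enumerate}
Beyond basic measure theory, the only result used in the proof of the main theorem is the bounded differences inequality \eqref{eq:mcd}.

Several ingredients are borrowed. The closest precursor of Lemma \ref{lem:count} is \cite[Theorem 1]{AP}, which isolates the role of the out-degree. Treating labels as independent given the locations comes from \cite{HP}, approximation by continuous functions is used in the same way in \cite{AC,DGS}, and our conditioning on sample sizes is the method of types \cite[Chapter 11]{CT}. Cone coverings are the usual way to bound degrees \cite{Sto,AS}. The weights $1/(n_j-1)$ in our centering are, for two samples, those of \cite{CCS}.

Section \ref{sec:setup} describes the model and the estimator. Section \ref{sec:consis} states three lemmas and derives the theorem. Section \ref{sec:dis} examines the hypotheses, and Section \ref{sec:con} concludes. The lemmas are proved in the Supplement, which is included below.

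\section{The graph-based estimator of $k$}\label{sec:setup}

\subsection{Problem setup}

Let $f_1,\dots,f_{\ks}$ be densities on $\mathbb{R}^d$, no two equal almost everywhere. The observations $X_1,\dots,X_n$ are independent. Their indices are divided into $\ks$ \emph{classes}, and an observation in class $a$ has density $f_a$. This division is the \emph{true clustering}. The proportion of class $a$ tends to $\pi_a>0$, and we put $f=\sum_a\pi_af_a$. As $n\to\infty$, the densities and the numbers $d$, $\K$ and $k_{\max}$ stay fixed.

For each $2\le k\le k_{\max}$ there is a candidate clustering $\psi_k$, with clusters $C_1,\dots,C_k$. Cluster $C_j$ has $n_j$ members, of which $n_{ja}$ are in class $a$, and
\[
n_{ja}/n\to p_{ja},\qquad n_j/n\to p_j=\sum_ap_{ja}>0 .
\]
Its limiting density is $g_j=\sum_ap_{ja}f_a/p_j$. We make explicit two conventions of \cite{BC}.
\begin{enumerate}
\item[(C1)] The true clustering is a candidate: $2\le\ks\le k_{\max}$, and $\psi_{\ks}$ is the division into classes.
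\item[(C2)] The members of class $a$ in a cluster are a sample from $f_a$. Formally, $\psi_k$ is a partition of the indices that does not depend on the observed values.
\end{enumerate}
The proof in \cite{BC} uses (C1) to identify the best candidate with the true clustering, and (C2) to give each piece of a divided class the density of that class. Section \ref{dis:conv} shows that the theorem is false if either is dropped.

\subsection{Graph-based statistic}

Distances are measured in any fixed norm $\|\cdot\|$ on $\mathbb{R}^d$. Spheres are null sets, so almost surely the interpoint distances are positive and distinct. The similarity graph $G$, with $|G|$ edges, is one of the following.
\begin{itemize}
\item The $\K$-MST is the union of $\K$ successive spanning trees, each of minimum length among those that avoid the edges of the earlier trees. We direct each tree toward vertex $1$.
\item The $\K$-NN has an edge from each observation to each of its $\K$ nearest neighbors. Mutual neighbors are thus joined twice, in agreement with the normalization $|G|\sim\K n$ of \cite[Theorem 3.1]{BC}. Section \ref{dis:nn} covers the graph in which they are joined once.
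\end{itemize}
The directions are only a device for the proofs. In both graphs \emph{exactly $\K$ edges start at each vertex}, except that none starts at the root of the $\K$-MST.

Let $R_j$ be the number of edges with both ends in $C_j$. Write $E_0$ and $\Var_0$ for moments when $G$ is held fixed and the cluster labels are permuted uniformly at random. The statistic and estimator of \cite{BC} are given by
\[
T_k=\sum_{j=1}^k\frac{R_j}{n_j},\qquad
Q(\psi_k)=\frac{(T_k-E_0T_k)^2}{\Var_0T_k},\qquad
\hat k=\mathop{\arg\max}_{2\le k\le k_{\max}}Q(\psi_k).
\]

\section{Selection consistency}\label{sec:consis}

\subsection{Properties of the graph and its edge counts}

The first two lemmas are deterministic. They hold for all configurations with distinct distances.

\begin{lemma}\label{lem:geo}
The degrees of $G$ are bounded by a constant $\Delta$ that depends only on $d$, $\K$ and the norm. Moreover, if $A\subset\mathbb{R}^d$ has diameter at most $\delta$, then at most $2\K^2$ edges longer than $\delta$ start in $A$.
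\end{lemma}

The proof is in Supplement Section \ref{s:geo}. Next, let $M$ be the number of ordered pairs of edges, possibly equal, that have the same two ends. Then $|G|\le M\le2|G|$, and $M$ does not depend on the clustering.

\begin{lemma}\label{lem:null}
We have
\[
E_0T_k=\frac{|G|}{n}+O(1/n),\qquad \Var_0T_k=\bigl(k-1+o(1)\bigr)\frac{M}{n^2}.
\]
\end{lemma}

The proof is in Supplement Section \ref{s:null}. For the last lemma, introduce the Hilbert space norm $\|g\|_f^2=\int_{\{f>0\}}g^2/f$. It is finite for each $f_a$, because $f_a\le f/\pi_a$.

\begin{lemma}\label{lem:count}
For each cluster $C_j$, almost surely $R_j/n\to\K p_j^2\|g_j\|_f^2$.
\end{lemma}

The proof is in Supplement Section \ref{s:count}.

\subsection{Main result}

\begin{definition}
The total divergence and the within-cluster divergence of $\psi_k$ are
\[
V=\sum_{a<b}\pi_a\pi_b\|f_a-f_b\|_f^2,\qquad
W_k=\sum_{j=1}^k\frac1{p_j}\sum_{a<b}p_{ja}p_{jb}\|f_a-f_b\|_f^2 .
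\]
\end{definition}

Since the densities are distinct, $V>0$. Let $m_j$ be the number of classes present in $C_j$, and put $k^+=\sum_j(m_j-1)$.

\begin{assumption}\label{as}
A candidate $\psi_k$ in which some cluster mixes classes satisfies
\begin{equation}\label{eq:as}
W_k>\left(1-\sqrt{\frac{k-1}{k+k^+-1}}\right)V .
\end{equation}
\end{assumption}

This is Assumption 1 of \cite{BC}. The weighted squared distances in $V$ and $W_k$ are the divergences called $\mathcal{D}$ there. Unmixed clusters contribute nothing to $W_k$, and summing over ordered pairs, as in \cite{BC}, doubles both sides.

\begin{theorem}\label{th:main}
In the setting of Section \ref{sec:setup}, suppose that Assumption \ref{as} holds, or merely that \eqref{eq:as} holds for $2\le k<\ks$. Then almost surely $\hat k=\ks$ for all large $n$. In particular, $\Pr(\hat k=\ks)\to1$.
\end{theorem}

\begin{proof}
For weights $q_a\ge0$ with sum $q>0$, expanding the squares gives
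\[
\frac1q\sum_{a<b}q_aq_b\|f_a-f_b\|_f^2=\sum_aq_a\|f_a\|_f^2-q\Bigl\|\sum_a\frac{q_a}{q}f_a\Bigr\|_f^2 .
\]
Apply this with $q_a=\pi_a$, and subtract the same identity with $q_a=p_{ja}$ for every $j$. Since $\sum_jp_{ja}=\pi_a$ and $\int g_j=\int f=1$, we obtain
\begin{equation}\label{eq:anova}
V-W_k=\sum_jp_j\|g_j\|_f^2-1=\sum_jp_j\|g_j-f\|_f^2\ge0 .
\end{equation}
As $|G|/n\to\K$, Lemmas \ref{lem:null} and \ref{lem:count} give $T_k-E_0T_k\to\K(V-W_k)$, and therefore
\begin{equation}\label{eq:limit}
\frac{M}{\K^2n^2}\,Q(\psi_k)\to J_k:=\frac{(V-W_k)^2}{k-1}\qquad\text{almost surely}.
\end{equation}
The factor in front of $Q(\psi_k)$ is the same for each of the finitely many candidates. So it suffices to show that $J_k<J_{\ks}$ for $k\ne\ks$.

By (C1), $W_{\ks}=0$ and $J_{\ks}=V^2/(\ks-1)$. If $k>\ks$, then $0\le V-W_k\le V$ gives $J_k\le V^2/(k-1)<J_{\ks}$. If $k<\ks$, note that every class is present in some cluster, so $k+k^+=\sum_jm_j\ge\ks$. Then \eqref{eq:as} and \eqref{eq:anova} give
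\[
J_k<\frac{V^2}{k+k^+-1}\le J_{\ks}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:dis}

Nothing in this section is used in the proof of Theorem \ref{th:main}.

\subsection{The conventions on the candidates}\label{dis:conv}

Take the MST, $k_{\max}=3$, and two equally large classes, uniform on $[0,1]$ and on $[2,3]$.

\smallskip\noindent\textbf{Example 1:}
Let each cluster of $\psi_2$ receive half of each class, and let $\psi_3$ be the true clustering with the first class halved by index. Only (C1) fails. Here $W_2=V$ and $W_3=0$, so Assumption \ref{as} holds. Yet \eqref{eq:limit}, which does not use (C1), gives $\hat k=3$ eventually.

\smallskip\noindent\textbf{Example 2:}
Let $\psi_2$ be the true clustering, and let $\psi_3$ further cut the first class at its sample median. Only (C2) fails, and no cluster is mixed. The MST is a path, so $R_j=n_j-1$ and $T_k\to k$. Lemma \ref{lem:null} gives $Q(\psi_k)/n\to k-1$, and again $\hat k=3$ eventually. Thus the theorem cannot hold for arbitrary data-driven partitions.

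\smallskip
Small departures from both conventions are harmless. Relabeling $o(n)$ observations, even after seeing the data, changes each $R_j$ by $o(n)$ because degrees are bounded. Lemma \ref{lem:null} still applies, so \eqref{eq:limit} and Theorem \ref{th:main} are unaffected.

\subsection{Checking the assumption}

Call a clustering a \emph{merger} if it has between $2$ and $\ks-1$ clusters and divides no class. The examples in \cite[Section 6.1]{BC} are of this kind. For a merger $k+k^+=\ks$, so \eqref{eq:as} is equivalent to $J_k<J_{\ks}$. If the inequality is strictly reversed for a candidate merger, then $\hat k$ is inconsistent.

When a class is divided, its pieces must carry their own weights $p_{ja}$ in $W_k$. With the weights $\pi_a$, inequality \eqref{eq:as} would hold whenever one cluster met every class, however slightly. It would then hold for small perturbations of a merger that causes inconsistency.

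If Assumption \ref{as} is read as a condition on all clusterings, the choice of weights is immaterial: \emph{it suffices that \eqref{eq:as} hold for all mergers}. To see this, take any $\psi_k$ with $k<\ks$ and perform one step of Lloyd's algorithm, sending each whole class $a$ to a cluster whose $g_j$ is nearest to $f_a$. The result has $k'\le k$ nonempty clusters and within-cluster divergence $W'$. Since a mean minimizes the sum of squared distances,
\[
W_k=\sum_{j,a}p_{ja}\|f_a-g_j\|_f^2\ge\sum_a\pi_a\min_j\|f_a-g_j\|_f^2\ge W'.
\]
If $k'=1$, then $W'=V$ and $J_k=0$. Otherwise $J_k\le(V-W')^2/(k'-1)<J_{\ks}$.

\subsection{Counting mutual neighbors once}\label{dis:nn}

If the double edges of the $\K$-NN are made single, the out-degree is no longer constant. This changes the constant in Lemma \ref{lem:count}, but not the selection.

\begin{proposition}\label{pro:nn}
Under the hypotheses of Theorem \ref{th:main}, $\Pr(\hat k=\ks)\to1$ also for the $\K$-NN in which mutual neighbors are joined once.
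\end{proposition}

The proof is in Supplement Section \ref{s:nn}.

\section{Conclusion}\label{sec:con}

Up to a factor common to all candidates, the graph-based statistic converges to $(V-W_k)^2/(k-1)$. The true clustering already attains the largest possible numerator, so the denominator excludes larger values of $k$. The separation condition excludes smaller ones. The proof uses three properties of the graph: constant out-degree, bounded degree, and few long edges. For both the $\K$-MST and the $\K$-NN, all three can be verified by counting.

\section*{Supplement}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Lemma \ref{lem:geo}}\label{s:geo}

Cover the unit sphere by $c$ nonempty, relatively open sets of diameter less than $1$. They generate $c$ cones at any apex. If $\theta,\theta'$ lie in one of these sets and $s\ge t>0$, then
\begin{equation}\label{eq:cone}
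\|s\theta-t\theta'\|\le(s-t)+t\|\theta-\theta'\|<s .
\end{equation}
So two points in a cone are closer to each other than the farther one is to the apex. We show that $\Delta=2c\K^2$ works.

\emph{The $\K$-NN.} Consider the vertices in one cone at $X_u$ that send an edge to $u$, and let $v$ be the farthest. By \eqref{eq:cone}, the others are closer to $v$ than $u$ is, so there are at most $\K$ in all. Hence $u$ has degree at most $(c+1)\K$. If an edge $v\to w$ longer than $\delta$ starts in $A$, then all other vertices in $A$ are closer to $v$ than $w$ is. So $A$ contains at most $\K$ vertices, and at most $\K^2$ edges start there.

\emph{The $\K$-MST.} Fix one of the trees, $\tau$. Call a pair $\{v,w\}$ a \emph{shortcut} if the path from $v$ to $w$ in $\tau$ has an edge longer than $\|X_v-X_w\|$. A shortcut is an edge of an earlier tree, since otherwise exchanging it for that longer edge would shorten $\tau$. Each tree has at most $m-1$ edges within a set of $m$ vertices. So if all pairs in such a set are shortcuts, then $\binom m2\le\K(m-1)$, and $m\le2\K$. This applies to each of the following sets.
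\begin{itemize}
\item The neighbors of $u$ in $\tau$ that lie in one cone at $X_u$. The path between two of them is $v,u,w$, and \eqref{eq:cone} applies.
\item The vertices in $A$ whose outgoing edge in $\tau$ is longer than $\delta$. The path between two vertices of a rooted tree contains the outgoing edge of at least one of them.
\end{itemize}
Summing over cones and trees gives both bounds. The degree bound holds at every stage of the construction. For $n>2\Delta+2$, any two vertices are therefore joined by a path of two unused edges, so all $\K$ trees exist. \qed

\section{Proof of Lemma \ref{lem:null}}\label{s:null}

For any permutation of the labels and $u\ne v$, put
\[
H_{uv}=\sum_{j=1}^k\frac{I(u,v\in C_j)}{n_j-1}-\frac1{n-1},\qquad S=\sum_{(u,v)\in G}H_{uv}.
\]
Since $R_j\le|G|=O(n)$, we have $S=T_k-|G|/n+O(1/n)$ uniformly over permutations. Every row sum $\sum_{v\ne u}H_{uv}$ is zero. By symmetry $E_0H_{uv}=0$, so $E_0S=0$, which gives the mean.

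Let $s_i=E_0(H_{uv}H_{wz})$ when $\{u,v\}$ and $\{w,z\}$ share exactly $i$ vertices. Then
\[
n(n-1)s_2=\sum_{u\ne v}H_{uv}^2=\sum_{j=1}^k\frac{n_j}{n_j-1}-\frac n{n-1}\to k-1 .
\]
Multiply $H_{uv}$ by the sum of row $u$, and separately by the sum of a row $w\notin\{u,v\}$. Taking expectations gives
\[
s_2+(n-2)s_1=0,\qquad 2s_1+(n-3)s_0=0 .
\]
Thus $s_1=O(s_2/n)$ and $s_0=O(s_2/n^2)$. By Lemma \ref{lem:geo}, only $O(n)$ pairs of edges share exactly one vertex, and there are $O(n^2)$ pairs in all. Since $M$ has order $n$,
\[
\Var_0S=\bigl(M+O(1)\bigr)s_2=\bigl(k-1+o(1)\bigr)M/n^2 .
\]
The standard deviation of $S$ has order $n^{-1/2}$, and that of $T_k$ differs from it by $O(1/n)$. \qed

\section{Proof of Lemma \ref{lem:count}}\label{s:count}

We use the bounded differences inequality \cite{McD}. If $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $b$, then
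\begin{equation}\label{eq:mcd}
\Pr(|Z-EZ|>\varepsilon n)\le2\exp(-2\varepsilon^2n/b^2).
\end{equation}
Together with the Borel--Cantelli lemma, this gives for bounded measurable $\phi$
\begin{equation}\label{eq:lln}
\frac1n\sum_u\phi(X_u)\to\int\phi f\qquad\text{almost surely}.
\end{equation}
For $\phi:\mathbb{R}^d\to[0,1]$, define $L_n(\phi)=n^{-1}\sum_{(u,v)\in G}\phi(X_u)\phi(X_v)$. For two such functions the degree bound gives
\begin{equation}\label{eq:lip}
|L_n(\phi)-L_n(\chi)|\le\frac\Delta n\sum_u|\phi(X_u)-\chi(X_u)| .
\end{equation}
Let $\eta=p_jg_j/f\in[0,1]$, with $\eta=0$ where $f=0$. The claimed limit is $\K\int\eta^2f$.

\smallskip
\emph{Step 1: almost surely $R_j/n-L_n(\eta)\to0$.}
Consider an auxiliary model with $n$ i.i.d.\ labeled observations. Each is placed in cluster $i$ and class $a$ with probability $n_{ia}/n$, and is then drawn from $f_a$. Given the locations, the graph is fixed, and the events $\{u\in C_j\}$ are independent with probabilities $\eta_n(X_u)$, where
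\[
\eta_n=\sum_an_{ja}f_a\Big/\sum_{i,a}n_{ia}f_a .
\]
So $R_j$ has conditional mean $nL_n(\eta_n)$, and one label changes $R_j$ by at most $\Delta$. Thus \eqref{eq:mcd} applies conditionally, with $b=\Delta$.

Conditioning the auxiliary model on the label counts being $(n_{ia})$ gives our own model in random order, and the order affects neither $R_j$ nor $L_n$. These counts are the most likely value of the multinomial vector, because $m!\ge l!\,l^{m-l}$ for integers $m\ge0$ and $l\ge1$. The vector has at most $(n+1)^{k\ks}$ values, so the conditioning event has probability at least $(n+1)^{-k\ks}$. In our own model, therefore,
\[
\Pr\bigl(|R_j/n-L_n(\eta_n)|>\varepsilon\bigr)\le2(n+1)^{k\ks}\exp(-2\varepsilon^2n/\Delta^2),
\]
which is summable in $n$. The ratios $f_a/f$ are bounded, so $\eta_n\to\eta$ uniformly on $\{f>0\}$. The Borel--Cantelli lemma and \eqref{eq:lip} complete the step.

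\smallskip
\emph{Step 2: almost surely $L_n(\eta)\to\K\int\eta^2f$.}
Fix $\delta,\rho>0$, and cover the ball $\{\|x\|\le\rho\}$ by $N$ sets of diameter at most $\delta$. By Lemma \ref{lem:geo}, at most
\[
2\K^2N+\K\,\#\{u:\|X_u\|>\rho\}
\]
edges are longer than $\delta$. Apply \eqref{eq:lln} and let $\rho\to\infty$ through the integers. Almost surely, for every $\delta>0$, only $o(n)$ edges are longer than $\delta$.

If $\phi:\mathbb{R}^d\to[0,1]$ is uniformly continuous, it follows that we may replace $\phi(X_v)$ by $\phi(X_u)$ on every edge $u\to v$, at a total cost of $o(n)$. Exactly $\K$ edges start at each vertex other than the root, so
\begin{equation}\label{eq:cont}
L_n(\phi)=\frac\K n\sum_u\phi(X_u)^2+o(1)\to\K\int\phi^2f\qquad\text{almost surely}.
\end{equation}
By \eqref{eq:lln}, \eqref{eq:lip} and \eqref{eq:cont}, almost surely
\[
\limsup_{n\to\infty}\Bigl|L_n(\eta)-\K\int\eta^2f\Bigr|\le(\Delta+2\K)\int|\eta-\phi|f .
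\]
Continuous functions of compact support are dense in $L^1(f\,dx)$. After truncation to $[0,1]$, they provide a sequence of $\phi$ along which the right side tends to $0$. \qed

\section{Proof of Proposition \ref{pro:nn}}\label{s:nn}

The new graph is a subgraph of the old one with at least $\K n/2$ edges, so Lemmas \ref{lem:geo} and \ref{lem:null} hold with the same proofs. In Section \ref{s:count}, only \eqref{eq:cont} needs to be replaced. Let $D_u$ be the degree of $u$, and put $Z=\sum_uD_u\phi(X_u)^2$. The scarcity of long edges gives $L_n(\phi)=Z/(2n)+o(1)$. We show that
\begin{equation}\label{eq:gamma}
\frac Z{2n}\to\gamma\int\phi^2f\qquad\text{in probability},
\end{equation}
with $\gamma>0$ independent of $\phi$. Taking $\phi=1$ gives $|G|/n\to\gamma$. Lemma \ref{lem:count} and \eqref{eq:limit} then hold in probability with $\gamma$ in place of $\K$, which proves the proposition. The argument for \eqref{eq:gamma} is a simple case of stabilization \cite{PY}.

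Deleting a point removes at most $\Delta$ edges and creates at most $\Delta$, so resampling one observation changes $Z$ by $O(1)$. The Efron--Stein inequality \cite{Ste} states that $\Var Z\le\frac12\sum_uE(Z-Z^{(u)})^2$, where $Z^{(u)}$ is computed with an independent copy of $X_u$. Hence $\Var Z=O(n)$, and it remains to find the mean.

Let $x$ be a Lebesgue point of every $f_a$, with $f(x)>0$. Condition on $X_u=x$, and rescale by $y\mapsto(nf(x))^{1/d}(y-x)$. Each other observation falls in a fixed ball with probability $O(1/n)$. On that ball it can be replaced by a Poisson process of the same intensity, at a cost of $O(1/n^2)$ in total variation. The summed intensity tends to $1$ in $L^1$ on the ball, by the choice of $x$. So on every ball the other observations converge in total variation to a Poisson process of unit intensity.

Suppose that each cone of Section \ref{s:geo} at the origin contains $\K$ points within distance $\rho$. By \eqref{eq:cone}, no point beyond distance $\rho$ is adjacent to $u$. Thus $D_u$ is determined by the points within distance $2\rho$. The cones are open, so the Poisson probability of this event tends to $1$ as $\rho\to\infty$. Since $\K\le D_u\le\Delta$, it follows that $E(D_u\mid X_u=x)$ tends to a constant $2\gamma\ge\K$, which depends neither on $x$ nor on the class of $u$. Dominated convergence within each class gives $EZ/(2n)\to\gamma\int\phi^2f$. \qed

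\end{document}
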